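# What convexity is worth in testing for a shift between two regression functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of testing whether two regression functions on $[0,1]^p$ agree up to a horizontal and a vertical shift, and ask what is gained by knowing that they are convex when the experimenter may choose the design. If the design points are chosen sequentially, the minimax $L^2$ separation rate for bounded convex functions is $\sqrt{\log n/n}$ in every dimension. The test attaining this rate requires no smoothness and allows dependent, non-stationary errors. It rests on the observation that the least squares criterion for aligning two convex functions is, apart from boundary effects, convex in the shift. Neither convexity nor sequential sampling improves the exponent on its own. For $\beta$-Hölder functions, the rate is $n^{-2\beta/(4\beta+p)}$ up to a logarithmic factor, both for convex functions under the best randomized design fixed in advance and for general functions under the best sequential design. For convex curves, one interim analysis already gives the rate $\log n/\sqrt n$.

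## 1 Introduction

The regression functions of two groups often have the same shape and differ only in their position. To make this precise, consider the models

$$Y_{i,s}=m_s(x_{i,s})+e_{i,s},\qquad i=1,\dots,n,\quad s=1,2, \tag{1.1}$$

with design points $x_{i,s}\in[0,1]^p$, and the hypothesis

$$H_0:\ m_1(x)=m_2(x+c)+d\quad\text{for some } c,d,\text{ wherever both sides are defined.} \tag{1.2}$$

For $p=1$ this problem has a long history [see Härdle and Marron (1990), Collier and Dalalyan (2015) and Dhar and Wu (2020), among others]. Collier (2012) determined its difficulty for periodic signals of Sobolev smoothness $\beta$ in white noise. Up to a logarithmic factor, the smallest detectable $L^2$ distance from $H_0$ is $n^{-2\beta/(4\beta+1)}$, the classical rate for a simple hypothesis [see Ingster and Suslina (2003)].

Dette, Dhar and Wu (2019) studied (1.2) for *convex* curves observed on equidistant grids with locally stationary errors. They use convexity to eliminate the shift, since under $H_0$ the functions $((m_1')^{-1})'$ and $((m_2')^{-1})'$ agree. Their work suggests a question. Is convexity only a convenient way of removing $c$, or does it reduce the number of observations that are needed?

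We show that the answer depends on how the data may be collected. Call a design *preassigned* if it is chosen, possibly at random, before any response is seen, and *sequential* if it may depend on earlier responses. For Hölder smoothness $\beta\ge2$, the best possible separation rates are as follows.

| | preassigned design | sequential design |
|---|---|---|
| smooth | $n^{-2\beta/(4\beta+p)}$ | $n^{-2\beta/(4\beta+p)}$ |
| smooth and convex | $n^{-2\beta/(4\beta+p)}$ | $\sqrt{\log n/n}$ |

The last entry is sharp up to constants and remains valid without smoothness. The other three are sharp up to a logarithmic factor. Thus convexity and feedback together reduce the sample size for detecting a distance $\rho$ from about $\rho^{-2-p/(2\beta)}$ to $\rho^{-2}\log(1/\rho)$, while each of them alone leaves the exponent unchanged.

Optimal designs for comparing parametric curves were constructed by Dette and Schorning (2016). In nonparametric estimation, sequential sampling does not improve the rates over Hölder classes [see Castro, Willett and Nowak (2005)], but it can help for particular convex curves in the supremum norm [see Simchowitz et al. (2018)]. We know of no earlier work on the choice of design for (1.2) in a nonparametric model.

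To check a *given* shift one can replicate measurements at random sites, with many replications at a few sites and few at many sites. This idea is not new. It is Levin's (1987) work investment strategy [see also Berman, Raskhodnikova and Yaroslavtsev (2014)]. Related sequential sampling problems are treated by Jamieson, Haas and Recht (2016), by Lee and Valiant (2021), and in the preprints arXiv:2612.49212 and arXiv:2612.49824.

The difficulty in (1.2) is that the sites of the two samples must be matched through the unknown $c$. Our first contribution shows that convexity allows this matching to be found at the cost of a constant factor, even if $c$ is not identifiable. Our second contribution shows that, without convexity or without feedback, the matching uses up the entire polynomial gain from replication.

Section 2 contains the convexity lemma and the sequential procedure. The separation rates are stated in Section 3. Section 4 gives a much simpler two-stage test for curves. Apart from that of Lemma 2.1, the proofs are collected in Section 5.

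## 2 Methodology

Let $\mathcal K$ be the class of continuous convex functions $m:[0,1]^p\to[-1,1]$. Concave functions and other bounds are covered by rescaling. Fix $\bar c,\eta>0$ with $\bar c+2\eta<1$, and restrict the horizontal shift in (1.2) to $c\in[0,\bar c]^p$. For $\theta=(c,d)$ put

$$D_\theta(x)=m_1(x)-m_2(x+c)-d,\qquad W_\eta(c)=\prod_{k=1}^p[\eta,\,1-c_k-\eta],$$

$$\Delta_\eta(\theta)=\Big(\int_{W_\eta(c)}D_\theta^2\Big)^{1/2},\qquad \Delta_\eta^*=\inf_\theta\Delta_\eta(\theta).$$

We use the same notation with $0$ in place of $\eta$. Then $W_0(c)$ is the full overlap, and $H_0$ says that some $D_\theta$ vanishes on it. The alternatives are

$$H_1(\rho):\ \Delta_\eta^*\ge\rho .$$

As in Dette, Dhar and Wu (2019), a small margin is left out when the discrepancy is measured. For functions bounded by $1$, the infimum may be restricted to $|d|\le2$.

Divide $[0,\bar c]^p$ into $A=\lceil\bar c/\eta\rceil^p$ congruent closed cubes. Fix one of them, let $v$ be its coordinatewise largest vertex, and let $\Theta$ be the product of this cube with $[-2,2]$. Put $W=W_0(v)$. A *site* is an element of $W\times\{1,2\}$. For $\theta\in\Theta$ define

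$$
\begin{aligned}
G_\theta(x,1)&=m_2(x+c)+d-m_1(x),\\
G_\theta(x,2)&=m_1(x+v-c)-d-m_2(x+v).
\end{aligned}\tag{2.1}
$$

Note that $|G_\theta|\le4$. With $Z$ a uniformly distributed site, let

$$L(\theta)=\big(\mathbb E\,[G_\theta(Z)_+^2]\big)^{1/2}.$$

We write $|\cdot|$ also for volume and cardinality.

**Lemma 2.1.** *If $m_1,m_2\in\mathcal K$, then $L$ is continuous and convex on $\Theta$, and*

$$\Delta_\eta(\theta)^2\le 2|W|\,L(\theta)^2\le\Delta_0(\theta)^2 .$$

*Proof.* In each line of (2.1), the shift $c$ enters only the function that carries a plus sign. Hence $\theta\mapsto G_\theta(z)_+$ is convex for every site $z$. The $L^2$ norm is convex and is monotone on nonnegative functions, so $L$ is convex. Continuity follows from that of $m_1$ and $m_2$.

Since $G_\theta(x,1)=-D_\theta(x)$ and $G_\theta(x,2)=D_\theta(x+v-c)$, we have

$$2|W|L(\theta)^2=\int_{W}(D_\theta)_-^2+\int_{W+v-c}(D_\theta)_+^2 .$$

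As $0\le v_k-c_k\le\eta$, both domains of integration contain $W_\eta(c)$ and are contained in $W_0(c)$. $\Box$

**Remark 2.1.** The lemma holds under the alternative as well as under $H_0$. The negative part of the residual is integrated in the coordinates of the first function, and the positive part in those of the second. Related facts are used to match convex bodies by Hausdorff distance [see Amenta (1994)] or by volume of overlap [see de Berg et al. (1998)].

### 2.1 Checking a list of candidate shifts

By placing the design points at time $i$ as in (2.1), we can observe $G_\theta(z)\pm(e_{i,1}-e_{i,2})$, where the sign depends only on $z$. We call this a *reading* at $z$.

The value $L(\theta)$ may come from small values of $G_\theta$ on a large set or from large values on a small set. The following procedure searches at all heights simultaneously. The constant $\sigma$ bounds the size of the errors (see Assumption 3.1).

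**Algorithm 2.1.** The input consists of $\theta_1,\dots,\theta_\nu\in\Theta$, an integer $J\ge1$ and $\delta\in(0,1/2)$. Put

$$R=\lceil2\log(2\nu/\delta)\rceil,\qquad \ell=\lceil2^{16}\nu R\sigma^2/\delta\rceil,\qquad h_j=2^{j-J}.$$

(a) Each candidate receives $R$ *trials*. Each trial consists of one *thread* for every level $j=1,\dots,J$, so there are $B=\nu RJ$ threads. Take $\ell4^J$ consecutive blocks of $B$ time points. Within each block, assign the time points to the threads by an independent uniform random permutation. At each of its time points, a thread takes a reading for its candidate at its current site.

(b) A thread of level $j$ draws independent uniform sites $Z_1,\dots,Z_{4^j}$ and casts $4^j$ *votes*, each based on its next $\ell4^{J-j}$ readings. A vote is *high* if the mean of these readings exceeds $3h_j/2$, and *low* otherwise.

(c) Each thread keeps a counter, initially zero. A high vote raises it by one, and a low vote lowers it by one unless it is zero. If the counter is zero before vote $u$, we call $u$ a *restart*, and the thread moves to $Z_u$ for this vote. Otherwise the thread stays at its site.

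(d) A thread raises an *alarm* if more than a quarter of its votes are high. A candidate is *discarded* if more than half of its trials contain an alarm, and *retained* otherwise.

The counter is borrowed from the majority vote algorithm of Boyer and Moore (1991). The randomized blocks protect against dependence of the errors. Proposition 5.1 shows that, with

$$r_J=2^{-J-2},$$

the procedure separates candidates with $L\le r_J$ from those with $L\ge64r_J$.

### 2.2 Searching for the shift

It remains to minimize the convex function $L$ with this crude information. The method is in the spirit of derivative-free convex optimization [see Nemirovski and Yudin (1983) and Agarwal et al. (2013)]. The sublevel sets of $L$ may be long and thin in unknown directions, so the search grid has to follow their shape.

Fix $\alpha\in(0,1/2)$ and put

$$q=p+1,\qquad \Gamma=q!\,1536^q,\qquad M=\lceil4q^{3/2}\Gamma\rceil,\qquad \nu=(M+1)^q .$$

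The *grid* of a parallelepiped $P$ is the image of $\{0,1/M,\dots,1\}^q$ under an affine bijection from $[0,1]^q$ onto $P$.

**Algorithm 2.2.** For each of the $A$ cubes, start with $P_1=\Theta$, $\hat r=16$ and an arbitrary $\hat\theta\in\Theta$. Perform the following stages $J=1,\dots,T$.

(a) Apply Algorithm 2.1 to the grid of $P_J$, with this $J$ and with $\delta_J=\alpha/(2A(T-J+1)^2)$. Grid points outside $\Theta$ are replaced by a fixed point of $\Theta$.

(b) If the retained points do not span $\mathbb R^q$ affinely, stop the search in this cube. Otherwise choose retained points $w_0,\dots,w_q$ spanning a simplex of maximal volume, and set

$$\hat\theta=w_0,\qquad \hat r=64r_J,\qquad P_{J+1}=\Big\{w_0+\sum_{i=1}^q\lambda_i(w_i-w_0):\ \max_i|\lambda_i|\le3\Big\}.$$

Finally, take a cube with the smallest $\hat r$, and return its $\hat\theta$ together with $\hat\Delta=\sqrt2\,\hat r$.

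Every stage has its own fixed interval of time points, which is left unused if the search has stopped. We choose $T\ge0$ as the largest integer for which all stages fit into $n$ time points.

## 3 Asymptotic properties

### 3.1 Designs and basic assumptions

Let $\omega$ be an auxiliary random element independent of the errors. In a sequential design, $(x_{i,1},x_{i,2})$ is a measurable function of $\omega$ and the responses before time $i$. In a preassigned design, it is a function of $\omega$ alone.

**Assumption 3.1.** For a known $\sigma>0$, for $s=1,2$ and for every interval $I\subset\{1,\dots,n\}$,
$$\mathbb E\Big(\sum_{i\in I}e_{i,s}\Big)^2\le\sigma^2|I|.$$

**Assumption 3.2.** The errors $e_{i,s}$ are independent with distribution $\mathcal N(0,\sigma^2)$.

The errors are attached to the time of observation. Assumption 3.1 allows any dependence between the two samples. It holds for centred processes with summable physical dependence measures [see Wu (2005)], and in particular for the locally stationary errors of Dette, Dhar and Wu (2019).

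For $\beta\ge2$, let $\mathcal H^\beta$ be the class of functions on $[0,1]^p$ whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $1$, those of the highest order being Hölder continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant $1$.

Under Assumption 3.2, define $\rho_n^{\rm seq}(\mathcal F)$ as the infimum of all $\rho$ for which some sequential design and some test of $H_0$ against $H_1(\rho)$ have both error probabilities at most $\alpha$, uniformly over $m_1,m_2\in\mathcal F$. Define $\rho_n^{\rm pre}(\mathcal F)$ in the same way for preassigned designs. The symbols $C$ and $\kappa$ denote positive constants depending only on $p,\bar c,\eta,\sigma,\alpha$ and, where it occurs, $\beta$.

### 3.2 The optimal rate for convex functions

Our first result gives an oracle inequality for $\hat\theta$ together with an observable bound on its error.

**Theorem 3.1.** *Let Assumption 3.1 hold, let $m_1,m_2\in\mathcal K$ and let $n\ge2$. With probability at least $1-\alpha$, the output of Algorithm 2.2 satisfies*

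$$\Delta_\eta(\hat\theta)\le\hat\Delta\le C\max\Big\{\Delta_0^*,\ \sqrt{\frac{\log n}{n}}\Big\}. \tag{3.1}$$

*Consequently, the test that rejects when $\hat\Delta>C\sqrt{\log n/n}$ has level $\alpha$, and it has power at least $1-\alpha$ whenever $\Delta_\eta^*>C\sqrt{\log n/n}$.*

The functions may have kinks and flat directions, and the shift need not be unique. The level is also kept on the larger hypothesis $\Delta_0^*\le\sqrt{\log n/n}$. The next result shows that the logarithm cannot be removed, however smooth the functions are.

**Theorem 3.2.** *For every $\beta\ge2$ and all sufficiently large $n$,*

$$\kappa\sqrt{\frac{\log n}{n}}\le\rho_n^{\rm seq}(\mathcal K\cap\mathcal H^\beta)\le\rho_n^{\rm seq}(\mathcal K)\le C\sqrt{\frac{\log n}{n}} .$$

### 3.3 Convexity and feedback are both necessary

**Theorem 3.3.** *For every $\beta\ge2$ and all sufficiently large $n$, each of*

$$\rho_n^{\rm pre}(\mathcal K\cap\mathcal H^\beta),\qquad \rho_n^{\rm seq}(\mathcal H^\beta),\qquad \rho_n^{\rm pre}(\mathcal H^\beta)$$

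*lies between $\kappa\, n^{-2\beta/(4\beta+p)}$ and $C(\log n/n)^{2\beta/(4\beta+p)}$.*

**Remark 3.1.** The lower bounds are a noisy version of the birthday argument for detecting shifts between strings [see Batu et al. (2003) and Andoni et al. (2013)]. A smooth function can carry about $\rho^{-p/\beta}$ bumps of height $\rho$ with random signs, and reading one sign costs $\rho^{-2}$ observations. Without information on $c$, about $\rho^{-p/(2\beta)}$ signs must be read in each sample before a corresponding pair is likely to be among them.

**Remark 3.2.** The convex functions used in the lower bounds are strongly convex. The smoothness assumed by Dette, Dhar and Wu (2019) corresponds to $p=1$ and $\beta=3$, where no preassigned design can improve on $n^{-6/13}$. Their own local alternatives are measured on the scale of $((m_s')^{-1})'$, so their rate is not directly comparable with ours.

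## 4 Implementation in two stages

The constants in Section 2 are very large and grow rapidly with $p$. That procedure serves to establish the rate. For $p=1$ there is a simple alternative, because under $H_0$ every $D_\theta$ is monotone and can be controlled from the two margins of the overlap.

**Algorithm 4.1.**

(a) Let $N=\lfloor n/2\rfloor$ and observe both curves at $i/N$, $i=1,\dots,N$. Put

$$\hat\mu_s(t)=\frac1{N\eta}\sum_{t<i/N\le t+\eta}Y_{i,s}.$$

Let $\hat\theta=(\hat c,\hat d)\in[0,\bar c]\times[-2,2]$ minimize

$$\max\big\{|\hat\mu_1(0)-\hat\mu_2(c)-d|,\ |\hat\mu_1(1-c-\eta)-\hat\mu_2(1-\eta)-d|\big\}. \tag{4.1}$$

(b) Let $\ell=\lceil32\sigma^2\log n\rceil$, let $J$ be the largest integer with $J\ell4^J\le n/2$, and put $h_j=2^{j-J}$. For each $j=1,\dots,J$, draw $4^j$ independent uniform points $x\in W_\eta(\hat c)$. Use each pair $(x,x+\hat c)$ as design points $\ell4^{J-j}$ times.

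(c) Reject $H_0$ if, at some point of some level $j$, the mean of $Y_{i,1}-Y_{i,2}-\hat d$ exceeds $3h_j/2$ in absolute value.

**Theorem 4.1.** *Let $p=1$ and let Assumption 3.2 hold. For all sufficiently large $n$, uniformly over $m_1,m_2\in\mathcal K$, Algorithm 4.1 has level $\alpha$ and power at least $1-\alpha$ against $H_1(C\log n/\sqrt n)$.*

For curves, the whole improvement in the exponent therefore occurs between one stage and two. We do not know whether two stages suffice for $p\ge2$, or whether the additional factor $\sqrt{\log n}$ can be reduced.

## 5 Appendix: Proofs

### 5.1 Preliminaries

For $h_j=2^{j-J}$ and $0\le g\le4$ we have

$$\sum_{j=1}^J4^j\,\mathbf 1(g>h_j)\le\tfrac43\,4^Jg^2,\qquad \sum_{j=1}^J4^j\,\mathbf 1(g\ge2h_j)\ge4^{J-2}g^2-1. \tag{5.1}$$

The first inequality follows by summing a geometric series. The second is trivial if $g<2h_1$. Otherwise the largest $j\le J$ with $2h_j\le g$ satisfies $g\le4h_j$, and its term alone suffices.

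**Proposition 5.1.** *Let Assumption 3.1 hold. Run Algorithm 2.1 on a fixed time interval, with candidates that may depend on earlier observations. It uses at most $C\delta^{-2}J4^J$ time points, where $C$ depends only on $\nu$ and $\sigma$. With probability at least $1-\delta$, it retains every candidate with $L\le r_J$ and discards every candidate with $L\ge64r_J$.*

*Proof.* The number of time points is $\nu RJ\ell4^J$, which gives the first assertion.

*Step 1: the errors.* Put $\varepsilon_i=e_{i,1}-e_{i,2}$, so that $\mathbb E(\sum_{i\in I}\varepsilon_i)^2\le4\sigma^2|I|$. Consider a thread of level $j$, and write $N=4^j$ and $\ell_j=\ell4^{J-j}$. Then $\ell_jh_j^2=\ell$.

Let $\bar\varepsilon_u$ be the mean of the $\varepsilon_i$ at the time points of vote $u$. Call the vote *corrupt* if $|\bar\varepsilon_u|\ge h_j/2$. This depends only on the errors and the permutations, and not on the candidates or sites. Let $\mathcal E$ be the event that in every thread at most one eighth of the votes are corrupt.

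Let $\mu_u$ be the mean of all $\ell_jB$ variables $\varepsilon_i$ in the blocks used by vote $u$. Chebyshev's inequality gives

$$\mathbb P(|\mu_u|\ge h_j/4)\le64\sigma^2/(\ell B).$$

By Markov's inequality and a union bound over the $B$ threads, the probability that some thread has more than $N/16$ votes with $|\mu_u|\ge h_j/4$ is at most $2^{10}\sigma^2/\ell$.

Now condition on the errors. Within one thread, the variables $\bar\varepsilon_u-\mu_u$ are independent and centred. Their variances sum to at most $N\bar V/\ell_j$, where $\bar V$ is the mean of $\varepsilon_i^2$ over the whole run. Hence the number of votes with $|\bar\varepsilon_u-\mu_u|\ge h_j/4$ has conditional mean and variance at most $Nt$, where $t=16\bar V/\ell$.

If $t\le1/32$, this number exceeds $N/16$ with conditional probability at most $2^{10}t/N$. Summing over all threads gives the bound $2^{10}\nu Rt/3$, which is trivially valid for $t>1/32$ as well. Since $\mathbb Et\le64\sigma^2/\ell$, we obtain

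$$\mathbb P(\mathcal E^c)\le2^{15}\nu R\sigma^2/\ell\le\delta/2 .$$

From now on, condition on the errors, the permutations and the candidates, and suppose that $\mathcal E$ holds. Only the sites remain random, so the threads are independent.

*Step 2: $L(\theta)\le r_J$.* If all sites drawn by a thread of level $j$ satisfy $G_\theta\le h_j$, then only corrupt votes can be high, and there is no alarm. By (5.1), a trial contains an alarm with probability at most

$$\sum_j4^j\,\mathbb P(G_\theta(Z)>h_j)\le\tfrac43\,4^Jr_J^2=\tfrac1{12}.$$

*Step 3: $L(\theta)\ge64r_J$.* Consider a thread of level $j$. Call a site *tall* if $G_\theta\ge2h_j$ there, and let $\pi_j$ be the probability that $Z$ is tall. Call $u$ *safe* if, for every $u'\in[u,N]$, fewer than half of the votes in $[u,u']$ are corrupt. Proceeding greedily from the left, we can cover the unsafe indices by disjoint intervals in which at least half of the votes are corrupt. So at most $N/4$ indices are unsafe.

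At a tall site, every vote that is not corrupt is high. Therefore, if $u$ is a safe restart and $Z_u$ is tall, vote $u$ is high and the counter never returns to zero.

Suppose that the thread raises no alarm. Then at most $N/4$ votes raise the counter, and so at most $N/4$ lower it. The remaining votes, at least $N/2$ in number, are restarts with a low vote, and at least $N/4$ of these are safe. By the preceding paragraph, none of the first $N/4$ safe restarts has a tall site.

Whether $u$ is a restart is determined by $Z_1,\dots,Z_{u-1}$. The probability of no alarm is therefore at most $(1-\pi_j)^{N/4}$. By (5.1), a trial contains no alarm with probability at most

$$\exp\Big(-\frac14\sum_j4^j\pi_j\Big)\le e^{-15/4}<\tfrac1{12}.$$

In both cases, a wrong decision requires at least $R/2$ wrong trials. This has probability at most $2^R12^{-R/2}=3^{-R/2}\le\delta/(2\nu)$. A union bound over the candidates completes the proof. $\Box$

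The next result bounds the information that a sequential design can collect about a bump which is rarely present.

**Proposition 5.2.** *Let $\zeta_1,\dots,\zeta_n$ be adapted standard normal variables, each independent of the past, and let $a_1,\dots,a_n$ be predictable with $|a_i|\le1$. Put $X=\sum a_i\zeta_i$, $V=\sum a_i^2$ and $\Lambda=e^{X-V/2}$. Then for $0<\pi\le1/2$ and an absolute constant $C$,*

$$-\mathbb E\log(1-\pi+\pi\Lambda)\le C\pi^2+C\pi\,\mathbb E\min(1,V^2).$$

*Proof.* Stop when the partial sum of the $a_i^2$ first reaches $1$, or at time $n$ if it never does. Denote the stopped variables by $X',V',\Lambda'$. Then $V'\le2\min(1,V)$, $\mathbb E\Lambda'=1$ and $\mathbb E\Lambda'^2\le e^2$. Since $\Lambda=\Lambda'$ unless $V'\ge1$,

$$-\log(1-\pi+\pi\Lambda)\le-\log(1+\pi(\Lambda'-1))+2\pi\Lambda'\mathbf 1(V'\ge1).$$

The first term on the right has expectation at most $e^2\pi^2$, because

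$$y-\log(1+y)\le y^2\qquad(y\ge-1/2). \tag{5.2}$$

For the second term put $U=\cosh X'-1$. Optional stopping gives

$$\mathbb E[e^{-2V'}\cosh2X']=\mathbb E[e^{-V'/2}\cosh X']=1 .$$

Using $\cosh2X'=2U^2+4U+1$ and $t^4-4t+3\ge0$, we get

$$
\begin{aligned}
0&=\mathbb E\big[2e^{-2V'}U^2-4(e^{-V'/2}-e^{-2V'})U+e^{-2V'}-4e^{-V'/2}+3\big]\\
&\ge2e^{-4}\,\mathbb EU^2-6\,\mathbb E[UV'].
\end{aligned}
$$

The Cauchy–Schwarz inequality yields $\|U\|_2\le3e^4\|V'\|_2$. Finally, $\Lambda'\mathbf 1(V'\ge1)\le2UV'+2V'^2$, and the right side has expectation at most $C\,\mathbb EV'^2$. $\Box$

**Functions for the lower bounds.** Fix a nonzero $C^\infty$ function $\phi$ that is supported in $(0,1)^p$, bounded by $1$ and orthogonal to all affine functions. For an integer $k\ge1$ and $\xi\in[-1,1]^{\mathbb Z^p}$ put

$$\phi_z(x)=\phi(kx-z),\qquad h=ak^{-\beta},\qquad g_\xi=h\sum_{z\in\mathbb Z^p}\xi_z\phi_z,\qquad m_0(x)=b|x|^2. \tag{5.3}$$

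The $\phi_z$ have disjoint supports and $\beta\ge2$. If first $b>0$ and then $a>0$ are chosen small enough, independently of $k$ and $\xi$, then for all $c\in[0,1]^p$,

$$g_\xi(\cdot+c)\in\mathcal H^\beta,\qquad (m_0+g_\xi)(\cdot+c)\in\mathcal K\cap\mathcal H^\beta .$$

We may also assume that the Hessian of $m_0+g_\xi$ has all eigenvalues at least $b$.

Let $I_k$ be the set of $z$ whose cell $(z+[0,1)^p)/k$ lies in $[\eta,1-\bar c-\eta]^p$. These cells lie in every $W_\eta(c)$, and $\kappa k^p\le|I_k|\le k^p$ for large $k$.

We use the standard reduction to two mixtures. Suppose that one prior is supported on $H_0$ and another gives mass $1-o(1)$ to $H_1(\rho)$. A test with both errors at most $\alpha$ then forces the total variation distance between the resulting laws of the data to be at least $1-2\alpha-o(1)$. The data always include $\omega$.

### 5.2 Proof of Theorem 3.1

By Proposition 5.1, the number of time points needed for $T$ stages in all cubes is at most

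$$C\sum_{J=1}^T(T-J+1)^4J4^J\le CT4^T .$$

Since $T$ is maximal and $4^T\le n$, it follows that $2^{-T}\le C\sqrt{\log n/n}$. The $\delta_J$ sum to less than $\alpha$ over all stages and cubes. We may therefore assume that every call of Algorithm 2.1 satisfies the conclusion of Proposition 5.1. Then $L(\hat\theta)\le\hat r$ holds throughout the search in each cube.

Fix a cube. Let $\theta^*$ minimize $L$ on $\Theta$, and put $L^*=L(\theta^*)$ and $S(r)=\{\theta\in\Theta:L(\theta)\le r\}$. If $r\ge2L^*$, convexity gives $\theta^*+(S(128r)-\theta^*)/256\subset S(r)$. Hence

$$|S(128r)|\le256^q\,|S(r)|\qquad(r\ge2L^*). \tag{5.4}$$

We claim that for every $J\le T$ with $r_J\ge2L^*$, the search does not stop at or before stage $J$, and

$$S(r_J)\subset P_J,\qquad |P_J|\le\Gamma\,|S(r_J)|. \tag{5.5}$$

For $J=1$, (5.5) follows from (5.4), because $P_1=\Theta=S(16)$.

Suppose that (5.5) holds at stage $J$. Write $S=S(r_J)$ and use affine coordinates in which $P_J=[0,1]^q$. Then $S$ is convex, with volume at least $1/\Gamma$ and surface area at most $2q$. The volume of a convex body is at most its inradius times its surface area. So $S$ contains a ball of radius $\epsilon=1/(2q\Gamma)$, with centre $z$, say.

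By convexity, $S$ contains the closed $\epsilon/2$-neighbourhood of $(z+S)/2$. The grid cells have diameter $\sqrt q/M\le\epsilon/2$. Thus each point of $(z+S)/2$ lies in a cell whose vertices all belong to $S$ and are retained. The convex hull $H$ of the retained points therefore satisfies

$$(z+S)/2\subset H\subset S(64r_J). \tag{5.6}$$

In particular, $H$ has full dimension and the search continues.

Write a retained point as $w_0+\sum\lambda_i(w_i-w_0)$. Substituting it for $w_i$ multiplies the volume of the simplex by $|\lambda_i|$, so $|\lambda_i|\le1$. The same bound holds on all of $H$. By (5.6), $z\in H$ and $S\subset2H-z$. Hence $S(r_{J+1})\subset S\subset P_{J+1}$. If also $r_{J+1}\ge2L^*$, then (5.6) and (5.4) give

$$|P_{J+1}|\le6^qq!\,|H|\le6^qq!\,|S(128r_{J+1})|\le\Gamma\,|S(r_{J+1})| .$$

This proves the claim.

If the search stops at stage $J$, then $r_J<2L^*$ and $\hat r=128r_J<256L^*$. If it never stops, then $\hat r=2^{4-T}$. By Lemma 2.1 and $|W|\ge(1-\bar c)^p$, some cube has $L^*\le C\Delta_0^*$. This gives the second inequality in (3.1). The first follows from $\Delta_\eta(\hat\theta)\le\sqrt2L(\hat\theta)\le\sqrt2\,\hat r$. $\Box$

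### 5.3 Proof of Theorem 3.2

The upper bound follows from Theorem 3.1. For the lower bound, fix a sequential design and put $\gamma^2=\epsilon\log n/n$, where $\epsilon>0$ is a small constant. We apply (5.3) with $k=2^j$. In this subsection we write $h_j=a2^{-j\beta}$ and $\pi_j=\gamma^2/h_j^2$. Let

$$\mathcal J=\{j\ge1:\ 2^{-5jp/6}\le\pi_j\le2^{-2jp/3}\}.$$

These conditions are equivalent to

$$2^{j(2\beta+2p/3)}\le(a/\gamma)^2\le2^{j(2\beta+5p/6)}.$$

Hence $\min\mathcal J\to\infty$, and $|\mathcal J|\ge\kappa\log n$ for large $n$, with $\kappa$ independent of $\epsilon$.

Let $\mathbb P_0$ be the law of the data when $m_1=m_2=m_0$. For $j\in\mathcal J$, let $\mathbb P_j$ be the law when $m_1=m_0+g_\xi$ and $m_2=m_0$. Here the $\xi_z$ are independent Bernoulli$(\pi_j)$ variables for $z\in I_k$, and zero otherwise.

For such a pair, each $D_\theta$ is $g_\xi$ plus an affine function. Orthogonality gives

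$$(\Delta_\eta^*)^2\ge h_j^2k^{-p}\|\phi\|_2^2\sum_z\xi_z .$$

Since $\pi_j|I_k|\to\infty$, we have $\Delta_\eta^*\ge\kappa\gamma$ with prior probability tending to one, uniformly in $j\in\mathcal J$.

The bumps have disjoint supports, so

$$\frac{d\mathbb P_j}{d\mathbb P_0}=\prod_{z\in I_k}(1-\pi_j+\pi_j\Lambda_z).$$

Under $\mathbb P_0$ and for large $n$, $\Lambda_z$ is of the form considered in Proposition 5.2, with $a_i=h_j\phi_z(x_{i,1})/\sigma$ and $\zeta_i=e_{i,1}/\sigma$. Let $n_{j,z}$ be the number of points $x_{i,1}$ in cell $z$ of level $j$. The Kullback–Leibler divergence then satisfies

$$\mathrm{KL}(\mathbb P_0,\mathbb P_j)\le C2^{jp}\pi_j^2+C\,\mathbb E_0\Big[\pi_j\sum_z\min\big(1,\ h_j^4n_{j,z}^2/\sigma^4\big)\Big]. \tag{5.7}$$

The first term is at most $C2^{-jp/3}=o(1)$. For the second, put $u_{ij}=h_j^2n_{j,z}/\sigma^2>0$, where $z$ is the cell of level $j$ containing $x_{i,1}$. Sharing the term of each cell equally among its design points, we see that the expression in square brackets equals

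$$\frac{\gamma^2}{\sigma^2}\sum_{i=1}^n\min(u_{ij},\,1/u_{ij}).$$

The cells are nested, so $u_{i,j+1}\le u_{ij}/4$. Consequently $\sum_j\min(u_{ij},1/u_{ij})\le3$ for every $i$. Averaging (5.7) over $\mathcal J$ gives

$$\min_{j\in\mathcal J}\mathrm{KL}(\mathbb P_0,\mathbb P_j)\le o(1)+\frac{Cn\gamma^2}{|\mathcal J|}\le o(1)+C\epsilon ,$$

uniformly in the design. For small $\epsilon$, Pinsker's inequality and the reduction in Section 5.1 complete the proof. $\Box$

### 5.4 Proof of Theorem 3.3

Of the three quantities, $\rho_n^{\rm pre}(\mathcal H^\beta)$ is the largest. We bound the other two from below and this one from above.

#### 5.4.1 Lower bound for sequential designs

Use (5.3) with $k=\lceil n^{2/(4\beta+p)}\rceil$. Let $\xi$ and $\xi'$ be independent arrays of independent uniform signs. Put $\mathcal Z=\mathbb Z^p\cap[0,\bar ck]^p$, so that $|\mathcal Z|\ge(\bar ck)^p$.

Let $\mathbb Q$ be the law of the data for $(m_1,m_2)=(g_{\xi'},g_\xi)$. For $w\in\mathcal Z$, let $\mathbb P_w$ be the law for $(g_\xi(\cdot+w/k),g_\xi)$. The latter pair satisfies $H_0$.

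*Separation.* Put $f=h\sum_{z\in I_k}\xi'_z\phi_z$. For $c\in[0,\bar c]^p$, let $w$ be the coordinatewise integer part of $kc$. A cell meets at most $2^p$ shifted cells, and therefore

$$\Big|\int f\,g_\xi(\cdot+c)\Big|\le h^2k^{-p}\|\phi\|_2^2\sum_{t\in\{0,1\}^p}\Big|\sum_{z\in I_k}\xi'_z\,\xi_{z+w+t}\Big| .$$

There are $O(k^p)$ vectors $w+t$. By Hoeffding's inequality, with probability tending to one all the inner sums are at most $2^{-p-1}|I_k|$ in absolute value. The right side is then at most $\|f\|_2^2/2$. Taking the inner product with $f$ shows that, for all $c$ and all affine functions $l$,

$$\|g_{\xi'}-g_\xi(\cdot+c)-l\|_{L^2(W_\eta(c))}\ge\|f\|_2/2\ge\kappa h. \tag{5.8}$$

*Closeness of the laws.* Put

$$X_{s,z}=\frac h{\sigma^2}\sum_i\phi_z(x_{i,s})Y_{i,s},\qquad V_{s,z}=\frac{h^2}{\sigma^2}\sum_i\phi_z(x_{i,s})^2 .$$

For any sequential design, the likelihood of $(g_{\xi'},g_\xi)$ is $\prod_z\exp(\xi'_zX_{1,z}+\xi_zX_{2,z})$ times a factor that does not depend on the signs. Under $\mathbb P_w$ the signs are tied by $\xi'_z=\xi_{z+w}$. Averaging over them gives

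$$\frac{d\mathbb P_w}{d\mathbb Q}=\prod_z(1+y_{z,w}),\qquad y_{z,w}=\tanh(X_{1,z})\tanh(X_{2,z+w}).$$

Under $\mathbb Q$, the variable $y_{z,w}$ is the posterior mean of $\xi'_z\xi_{z+w}$, so it has expectation zero. Thus

$$\mathrm{KL}(\mathbb Q,\mathbb P_w)=\sum_z\mathbb E_{\mathbb Q}\big[y_{z,w}-\log(1+y_{z,w})\big].$$

Let $\psi(u)=\min(u^2,|u|)$. For $y=\tanh u\tanh u'$ we claim that

$$y-\log(1+y)\le16\,\psi(u)\psi(u').$$

For $y\ge-1/2$ this follows from (5.2). If $y<-1/2$, then $|u|,|u'|>1/2$, and the left side is at most $-\log(1-\tanh|u|)\le2|u|\le16\psi(u)\psi(u')$.

With $F_s=\sum_z\psi(X_{s,z})$, summation over $w$ now yields

$$\sum_{w\in\mathcal Z}\mathrm{KL}(\mathbb Q,\mathbb P_w)\le16\,\mathbb E_{\mathbb Q}[F_1F_2]. \tag{5.9}$$

Put $\tau=nh^2/\sigma^2$. We have $X_{s,z}=\pm V_{s,z}+N_{s,z}$, where $N_{s,z}=h\sigma^{-2}\sum_i\phi_z(x_{i,s})e_{i,s}$. Write $N_s=(N_{s,z})_z$. Since $\psi$ is $2$-Lipschitz and $\sum_zV_{s,z}\le\tau$, it follows that $F_s\le|N_s|^2+2\tau$.

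The vector $N_s$ is the terminal value of a martingale with increments $t_i\zeta_i$, where $t_i$ is a predictable vector with $|t_i|^2\le\tau/n$ and $\zeta_i$ is standard normal. For fixed vectors $x$ and $t$,

$$\mathbb E|x+t\zeta|^4\le|x|^4+6|x|^2|t|^2+3|t|^4 .$$

By induction, $\mathbb E|N_s|^4\le3\tau^2$, and so $\|F_s\|_2\le4\tau$. From (5.9) we conclude that

$$\frac1{|\mathcal Z|}\sum_{w}\mathrm{KL}(\mathbb Q,\mathbb P_w)\le\frac{256\,\tau^2}{(\bar ck)^p}\le\frac{256\,a^4}{\sigma^4\bar c^{\,p}} .$$

If $a$ is small enough, the inequalities of Pinsker and Jensen give

$$\frac1{|\mathcal Z|}\sum_{w}\mathrm{TV}(\mathbb Q,\mathbb P_w)\le\frac{1-2\alpha}2. \tag{5.10}$$

Together with (5.8), this proves $\rho_n^{\rm seq}(\mathcal H^\beta)\ge\kappa h$, and $h$ has order $n^{-2\beta/(4\beta+p)}$.

#### 5.4.2 Lower bound for convex functions

Let the design be preassigned. For each $w\in\mathcal Z$, add $m_0(\cdot+w/k)$ to the first function and $m_0$ to the second, both in the prior defining $\mathbb P_w$ and in the prior defining $\mathbb Q$. Denote the resulting laws by $\tilde{\mathbb P}_w$ and $\tilde{\mathbb Q}_w$.

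All functions now belong to $\mathcal K\cap\mathcal H^\beta$, and the first prior is still supported on $H_0$. The function $m_0(\cdot+w/k)-m_0(\cdot+c)$ is affine for every $c$. By (5.8), the second prior still gives mass $1-o(1)$ to $H_1(\kappa h)$, uniformly in $w$.

Because the design points depend only on $\omega$, the laws $\tilde{\mathbb P}_w$ and $\tilde{\mathbb Q}_w$ are the images of $\mathbb P_w$ and $\mathbb Q$ under one and the same map, which adds the two quadratics to the responses. Hence

$$\mathrm{TV}(\tilde{\mathbb Q}_w,\tilde{\mathbb P}_w)\le\mathrm{TV}(\mathbb Q,\mathbb P_w).$$

Drawing $w$ uniformly in both priors and applying (5.10) proves $\rho_n^{\rm pre}(\mathcal K\cap\mathcal H^\beta)\ge\kappa h$.

#### 5.4.3 Upper bound

We scan a standard quadratic statistic over the shifts. Take all design points independent and uniform, and let $\theta$ range over a grid of mesh $1/n$ in $[0,\bar c]^p\times[-2,2]$. Under $H_0$, some grid point has $\Delta_\eta(\theta)\le C/n$. Put

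$$R=\lceil2(p+2)\log n\rceil,\qquad N=\lfloor n/(2R)\rfloor,\qquad k=\lceil N^{2/(4\beta+p)}\rceil .$$

For a given $\theta$, divide $W_\eta(c)$ into $k^p$ congruent boxes. Let $\Psi$ be the vector of an orthonormal basis of the piecewise polynomials of degree less than $\lceil\beta\rceil$, extended by zero. The independent vectors

$$\Psi(x_{i,1})(Y_{i,1}-d)-\Psi(x_{i,2}-c)Y_{i,2}$$

have dimension $O(k^p)$, mean $\mu=\int\Psi D_\theta$ and a covariance matrix of operator norm at most $C$. Taylor's theorem gives $0\le\Delta_\eta(\theta)^2-|\mu|^2\le Ck^{-2\beta}$.

Form $R$ pairs of disjoint groups of $N$ such vectors. For each pair, the inner product of the two group means has expectation $|\mu|^2$ and variance at most $C(k^p/N^2+|\mu|^2/N)$. With probability at least $11/12$, it therefore differs from $|\mu|^2$ by at most $|\mu|^2/2+Ck^{p/2}/N$.

The median of the $R$ inner products satisfies this bound at all grid points simultaneously, except with probability $O(n^{p+1}3^{-R/2})=o(1)$. Reject if every median exceeds a sufficiently large multiple of $k^{p/2}/N$. Both error probabilities tend to zero as soon as $\rho^2\ge C(k^{-2\beta}+k^{p/2}/N)$, and the right side has order $(\log n/n)^{4\beta/(4\beta+p)}$. $\Box$

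### 5.5 Proof of Theorem 4.1

The quantity $2^{-J}$ has order $\log n/\sqrt n$. In the second stage, the mean error at a point of level $j$ is normal with variance $2\sigma^2h_j^2/\ell$. Its absolute value is at least $h_j/2$ with probability at most $2n^{-2}$. There are at most $n$ points, so outside an event of probability $2/n$ this happens at none of them. We work outside that event.

*Level.* Functions in $\mathcal K$ have total variation at most $4$. By a Riemann sum approximation and Kolmogorov's inequality, with probability at least $1-\alpha/2$,

$$\max_s\sup_{0\le t\le1-\eta}\Big|\hat\mu_s(t)-\frac1\eta\int_t^{t+\eta}m_s\Big|\le\epsilon_n:=Cn^{-1/2}.$$

Suppose that this holds and that $H_0$ is true with shift $(c_0,d_0)$. Then (4.1) is at most $2\epsilon_n$ at $(c_0,d_0)$, and hence at $\hat\theta$. So the means of $D_{\hat\theta}$ over $[0,\eta]$ and over $[1-\hat c-\eta,1-\hat c]$ are at most $4\epsilon_n$ in absolute value.

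Define $m$ as $m_2$ on $[0,1]$ and as $m_1(\cdot-c_0)-d_0$ on $[c_0,1+c_0]$. The two definitions agree on an interval of positive length, so $m$ is convex. Therefore

$$D_{\hat\theta}(x)=m(x+c_0)-m(x+\hat c)+d_0-\hat d$$

is monotone on $[0,1-\hat c]$. On $W_\eta(\hat c)$ it lies between its two margin means. Thus $|D_{\hat\theta}|\le4\epsilon_n\le h_1$ there for large $n$, and the test does not reject.

*Power.* Condition on the first stage. Under $H_1(\rho)$, the mean of $D_{\hat\theta}^2$ over $W_\eta(\hat c)$ is at least $\rho^2$. The test rejects if some point of some level $j$ has $|D_{\hat\theta}|\ge2h_j$. By (5.1), the probability that there is no such point is at most $\exp(1-4^{J-2}\rho^2)$. This is at most $\alpha/2$ when $\rho\ge C\log n/\sqrt n$. $\Box$
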